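# The Exact Price of Numerical Encoding for Categorical Splits in CART

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree learners often replace each category of a feature by a number computed from its target values, and then split at a threshold. This loses nothing under squared error. Under Mean Absolute Error (MAE), no such encoding is exact, and the customary median encoding can lose a factor of 2. We determine the loss that cannot be avoided. The best worst-case approximation ratio of an encoding for MAE is exactly $\sqrt5-1\approx1.236$. An explicit encoding attains it, for binary and multiway splits at once. With $d$ encodings, the best ratio is $1+\Theta(\log d/d)$. We also prove a converse to the ordering theorem of Fisher and Breiman et al., which identifies all regular convex criteria that admit exact encodings. For each such criterion, either one encoding is exact or no finite family is.

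## Introduction

A tree splits a categorical feature by dividing its categories into two groups, and the number of choices is exponential. The usual remedy is to order the categories by a numerical encoding and examine only the thresholds. Ordering by the mean is exact for squared error (Fisher 1958), and ordering by class frequency is exact for two classes (Breiman et al. 1984). Chou (1991) traced such results to a nearest-centroid condition for general losses. With many classes, one turns to ordering heuristics (Coppersmith, Hong, and Hosking 1999) or approximation algorithms (Laber, Molinaro, and Mello Pereira 2018).

For MAE, the customary encoding is the median (Torgo 1999). Yu et al. (2025) showed that no single encoding is exact for MAE and that the median can lose a factor approaching 2. They then gave a fast exact algorithm that avoids encodings. That algorithm needs a dedicated splitter, whereas an encoding works with any learner that handles numerical features. Their impossibility theorem leaves open how much an encoding must lose, and whether a few encodings used together could be exact.

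**Our Contributions.** We answer both questions, and then determine which criteria escape the obstruction.

1. The optimal ratio of one encoding for MAE is exactly $\sqrt5-1$ (Theorems 1 and 3). The lower bound assumes no continuity, invariance or computability. The optimal encoding is computable in sorting time, and its guarantee holds for splits into any number of parts. The ratio of the median is exactly 2 (Theorem 2).
2. For MAE, $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ encodings are necessary and sufficient for ratio $1+\varepsilon$ (Theorem 4).
3. A regular convex loss with scalar predictions has a finite exact family of encodings if and only if it has rank at most two, and then one encoding suffices (Theorem 5). Among convex functions of the residual, this leaves only the quadratic, linear-exponential and two-sided exponential losses (Theorem 6). Quantile, Huber and all $L_p$ losses with $p\ne2$ are excluded.

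Similar ratios have been studied in other models. Dasgupta et al. (2020) compare optimal clusterings with threshold cuts on given coordinates, whereas we design the coordinates. Filos-Ratsikas et al. (2023) summarize each group of points on a line by one representative in order to place a single facility. Hernández (2026) studies the optimality of target encoding in a statistical sense. We borrow two ideas. One is the standard technique of rounding with a random threshold. The other is the use of one order for many widely separated scales, as in locality-sensitive orderings (Chan, Har-Peled, and Jones 2020).

## Preliminaries

A *category* is a nonempty finite multiset $A$ of real target values. An *instance* is a finite list of categories, with repetitions allowed. For a sublist $\mathcal S$, define
$$F_A(x)=\sum_{y\in A}|y-x|,\qquad \mathbf{MAE}(\mathcal S)=\min_{x\in\mathbb R}\sum_{A\in\mathcal S}F_A(x).$$
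The *cost* of a partition is the sum of the MAE of its parts. Let $\mathrm{OPT}_p$ be the least cost of a partition into at most $p$ parts, and let $\mathrm{OPT}=\mathrm{OPT}_2$. We say that $A$ *prefers* $a$ to $b$ if $F_A(a)<F_A(b)$.

**Numerical encodings.** An *encoding* is any function $e$ from categories to $\mathbb R$. It is fixed in advance and sees one category at a time; Yu et al. call such encodings unsupervised. A *threshold split* separates $\{A:e(A)\le x\}$ from the remaining categories. We allow an empty side. Splitting never raises the cost, so this matters only when all encoded values coincide.

A family $e_1,\dots,e_d$ *has ratio $\rho$* if, on every instance, some threshold split of some $e_j$ costs at most $\rho\cdot\mathrm{OPT}$. It is *exact* if it has ratio 1. Let $\rho_d$ be the infimum of the ratios achievable with $d$ encodings. As in Yu et al., ratios compare costs, not decreases in cost.

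| Splitting criterion | Encoding | Worst-case ratio |
|---|---|---|
| Squared error | mean | $1$ (Fisher 1958) |
| MAE | median | $2$ (lower bound by Yu et al.) |
| MAE | best single encoding | $\sqrt5-1$ |
| MAE | best $d$ encodings | $1+\Theta(\log d/d)$ |

**Average cost functions.** When the category is clear, write $f=F_A/|A|$. This function is convex and 1-Lipschitz, and it satisfies $f(x)+f(x')\ge|x-x'|$.

**Lemma 1.** *For all $a,v\in\mathbb R$ and $\lambda\ge1$,*
$$f(a)+f(a+\lambda v)\le\lambda\bigl(f(a)+f(a+v)\bigr).$$

*Proof.* Combine $f(a+\lambda v)\le f(a+v)+(\lambda-1)|v|$ with $|v|\le f(a)+f(a+v)$. ∎

**Anchors.** For a large integer $M$, the *anchor* $[a]$ is the category consisting of $M$ copies of $a$.

**Lemma 2.** *Let an instance consist of $[a]$ and $[b]$, where $a<b$, and of other categories with fewer than $M$ points in total. A split that keeps the anchors together costs at least $M(b-a)$. A split that separates them costs exactly*
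$$\sum_{A\text{ with }[a]}F_A(a)+\sum_{A\text{ with }[b]}F_A(b).$$

*Proof.* The first claim is the triangle inequality. For the second, each anchor holds a majority of the points on its side, so its location is the median of that side. ∎

Throughout, $\eta=\sqrt5-2$. Thus $\eta^2+4\eta=1$ and $1+\eta=\sqrt5-1$.

## Limits of a single numerical encoding

An encoding with a small ratio is forced to order certain pairs of categories in a certain way. Below $\sqrt5-1$, these requirements form a cycle.

**Theorem 1.** *No encoding has ratio less than $\sqrt5-1$ for MAE, even when every category contains at most two distinct values.*

*Proof.* Suppose $e$ has ratio $\rho$ with $1<\rho<1+\eta$. Write $A\to B$ if there are $a<b$ such that
$$\Delta_A=F_A(b)-F_A(a)>0,\qquad \Delta_B=F_B(a)-F_B(b)>0,$$
$$\frac{F_A(a)}{\Delta_A}+\frac{F_B(b)}{\Delta_B}<\frac1{\rho-1}.\tag{1}$$
This definition also makes sense for points with positive real weights. The relation is unchanged when the weights of a category are rescaled, and it survives small changes of points and weights. Increasing affine maps preserve it, and reflections reverse it.

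*Step 1: the relation has a cycle.* Put $t=1/\sqrt5$, so that $t/(1-t)=1/(1+\eta)$. Let $E$ have weight 1 at 0 and weight $t$ at 1. Define
$$\tau(x)=\eta(1-t)+\eta tx,\qquad \sigma(x)=2c-x,$$
where $c=(7-3\sqrt5)/2$ is the fixed point of $\tau$. One checks that $c(1+t)=t-\eta$.

First, $E\to\tau E$, using $(a,b)=(0,\eta)$. Indeed, $F_E(0)=t$ and $F_{\tau E}(\eta)=\eta t$, and both differences $\Delta$ equal $\eta(1-t)$. The left side of (1) is
$$\frac{t(1+\eta)}{\eta(1-t)}=\frac1\eta.$$

Second, $\sigma E\to E$, using $(a,b)=(2c-1,1)$. Here $F_E(b)=1$ and
$$F_E(a)=(1-2c)+t(2-2c)=1+2\eta.$$
Since $\sigma$ exchanges $a$ and $b$, the left side of (1) is again $1/\eta$.

Both relations survive if we replace the weight $t$ of $E$ by a nearby rational, keeping $\tau$ and $\sigma$ fixed. Clearing denominators makes $E$ a category. For small $\gamma>0$, the map $\pi(x)=\tau(x)-\gamma$ also satisfies $E\to\pi E$. Hence, for every $i\ge0$,
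$$\pi^iE\to\pi^{i+1}E,\qquad \sigma\pi^{i+1}E\to\sigma\pi^iE.$$
The points of $\pi^nE$ converge to the fixed point $c'<c$ of $\pi$. Those of $\sigma\pi^nE$ converge to $2c-c'>c'$. For large $n$, the pair $(a,b)=(c',2c-c')$ therefore gives $\pi^nE\to\sigma\pi^nE$. This closes the cycle
$$E\to\pi E\to\dots\to\pi^nE\to\sigma\pi^nE\to\dots\to\sigma E\to E.\tag{2}$$

*Step 2: for each $M$, the encoding is strictly monotone on anchors.* Fix $a<b$ and consider the instance $[a],[a'],[b],[b']$. As $(a',b')$ tends to $(a,b)$, the cost of separating $[a],[a']$ from $[b],[b']$ tends to zero. The costs of all other splits stay bounded away from zero. So this split must be a threshold split whenever $(a',b')$ is close enough to $(a,b)$.

The sign of $e([b])-e([a])$ is therefore nonzero and locally constant on the connected set $\{(a,b):a<b\}$. Hence it is constant. Once $M$ is fixed, we replace $e$ by $-e$ if necessary to make it positive.

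*Step 3: every arrow $A\to B$ in (2) forces $e(A)<e(B)$.* Choose positive integers $k_A,k_B$ with $k_A/k_B$ close to $\Delta_B/\Delta_A$, and put $C=k_AF_A(a)+k_BF_B(b)$. By (1), we can ensure that
$$(\rho-1)C<\min\{k_A\Delta_A,\ k_B\Delta_B\}.$$
Form the instance with $k_A$ copies of $A$, $k_B$ copies of $B$, and the anchors $[a],[b]$. The cycle is finite, so we can fix one $M$ such that, for all its arrows, Lemma 2 applies and $M(b-a)>\rho C$.

Since $\mathrm{OPT}\le C$, some threshold split costs at most $\rho C$. It must separate the anchors, and by Step 2 it has $[a]$ on the lower side. If $e(A)\ge e(B)$, it puts all copies of $A$ with $[b]$ or all copies of $B$ with $[a]$. Its cost is then at least $C+\min\{k_A\Delta_A,k_B\Delta_B\}>\rho C$, which is impossible.

Following (2) now gives $e(E)<e(E)$, a contradiction. ∎

## Methodology

For upper bounds, we reduce the problem to a condition on one category at a time. The condition limits how fast $f$ can grow along a ray that starts anywhere and passes through the encoded value.

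**Lemma 3.** *Let $G:[0,\infty)\to[0,\infty)$ be convex, with $G(0)=0$, $G(1)\le\varepsilon$, and $G>0$ on $(1,\infty)$. Put $U(z)=1/G(1/z)$, and assume*
$$U(z)+U(1-z)\ge1/\varepsilon\qquad(0<z<1).\tag{3}$$
*Suppose that, for every category $A$, every $a\in\mathbb R$ and every $X\ge0$,*
$$f\bigl(a+X(e(A)-a)\bigr)\le\bigl(1+G(X)\bigr)f(a).\tag{4}$$
*Then, for every instance and every $p$, some partition into at most $p$ intervals of $e$ costs at most $(1+\varepsilon)\mathrm{OPT}_p$.*

*Proof.* The functions $G$ and $U$ are nondecreasing. Choose a median of each part of an optimal partition, and call these points *centers*.

Draw one $\xi$ uniformly from $(0,1)$, and define a map $r$ from $\mathbb R$ to the centers. It fixes each center, and it sends points outside the range of the centers to the nearest one. For consecutive centers $u<v$ and $0<z<1$, it sends $u+z(v-u)$ to $v$ if $\xi<\varepsilon U(z)$, and to $u$ otherwise.

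The map $r$ is nondecreasing. Grouping the categories by $r(e(A))$ thus gives at most $p$ intervals, of total cost at most $\sum_AF_A(r(e(A)))$. It suffices to prove, for every category $A$ and every center $a$, that
$$\mathbb E\,f\bigl(r(e(A))\bigr)\le(1+\varepsilon)f(a).$$

If $e(A)$ is a center or lies outside their range, then $r(e(A))$ lies on the segment from $a$ to $e(A)$. We apply (4) with $X\le1$.

Otherwise $e(A)$ lies strictly between two consecutive centers. Let $u$ be the one on the same side as $a$, let $v$ be the other, and write $e(A)=u+z(v-u)$. The probability $q$ of choosing $v$ is at most $\varepsilon U(z)$. This holds by definition if $u<v$, and by (3) if $u>v$. For some $X\in[0,1]$,
$$u=a+X(e(A)-a),\qquad v=a+\Bigl(X+\frac{1-X}{z}\Bigr)(e(A)-a).$$
By (4), the expectation is at most $f(a)$ times
$$1+(1-q)\,G(X)+q\,G\Bigl(X+\frac{1-X}z\Bigr).$$
This expression is convex in $X$. At $X=0$ it equals $1+q/U(z)\le1+\varepsilon$. At $X=1$ it equals $1+G(1)\le1+\varepsilon$. ∎

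As a first application, the example of Yu et al. is the worst possible for the median.

**Theorem 2.** *The least ratio of the median encoding is 2.*

*Proof.* A median minimizes $f$. So (4) holds with $G(X)=\max\{0,2X-2\}$, by convexity for $X\le1$ and by Lemma 1 for $X\ge1$. Then $U(z)=z/(2-2z)$, and (3) holds with $\varepsilon=1$ by the AM–GM inequality. Yu et al. (2025) give instances on which the ratio tends to 2. ∎

## An optimal encoding for MAE

For $h\ge\min f$, write the sublevel set $\{x:f(x)\le h\}$ as $[L(h),R(h)]$. Set
$$\theta=5-2\sqrt5,\qquad \kappa=3/\sqrt5,$$
and define
$$\boxed{\,e^*(A)=\min_{h\ge\min f}\ \bigl\{(1-\theta)L(h)+\theta R(\kappa h)\bigr\}.\,}$$

We have $\theta=1-2\eta$ and $\theta\kappa=3\eta$. The analysis uses two more constants,
$$\alpha=\theta(\kappa-1)=5\eta-1,\qquad \beta=\theta(\kappa+1)=1+\eta.$$
The equation $\eta^2+4\eta=1$ gives
$$\alpha=\eta(1-\eta),\qquad \alpha+\beta=6\eta,\qquad \alpha\beta=4\eta^2.\tag{5}$$

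### Computing the encoding

The minimized expression is continuous and piecewise linear in $h$. For large $h$ its slope is $\theta\kappa-(1-\theta)=\eta>0$. The minimum is therefore attained at one of the values $f(y)$ or $f(y)/\kappa$, with $y\in A$, that lie in the domain. Sorting and prefix sums give every $f(y)$, and binary search then evaluates $L$ and $R$. Encoding an instance with $n$ points takes $O(n\log n)$ arithmetic operations.

### Properties of the encoding

The definition bounds $e^*(A)$ from above. The constants are chosen so that the reflected bound from below also holds.

**Lemma 4.** *For all $P,Q\ge\min f$,*
$$(1-\theta)L(P)+\theta R(\kappa P)\ \ge\ (1-\theta)R(Q)+\theta L(\kappa Q).$$

*Proof.* Reflecting the category exchanges $P$ and $Q$ in the statement, so assume $P\le Q$. Put
$$a=L(P),\quad b=R(\kappa P),\quad a'=L(\kappa Q),\quad b'=R(Q),\quad D=b'-a.$$
We must show that $\theta(b-a)+\theta(b'-a')\ge D$. This is clear if $D=0$. Otherwise $P+Q\ge D>0$, and we set $t=P/Q$.

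Since $a'\le a$, Lemma 1 on the ray from $b'$ through $a$ gives
$$(1+\kappa)Q\le\frac{b'-a'}{D}(P+Q).$$
Hence $\theta(b'-a')\ge\beta D/(1+t)$.

*Case 1: $b\ge b'$.* Lemma 1 on the ray from $a$ through $b'$ gives $\theta(b-a)\ge\beta Dt/(1+t)$ in the same way. The two bounds add up to $\beta D\ge D$.

*Case 2: $b<b'$.* Then $Q>\kappa P$, so $t<1$. By convexity on $[a,b']$,
$$(\kappa-1)P=f(b)-f(a)\le\frac{b-a}{D}(Q-P).$$
Hence $\theta(b-a)\ge\alpha Dt/(1-t)$. By Cauchy–Schwarz and (5),
$$\frac{\alpha t}{1-t}+\frac\beta{1+t}=\frac\alpha{1-t}+\frac\beta{1+t}-\alpha\ \ge\ \frac{(\sqrt\alpha+\sqrt\beta)^2}{2}-\alpha=5\eta-\alpha=1.\qquad∎$$

**Lemma 5.** *The encoding $e^*$ satisfies (4) with $G(X)=\max\{\alpha X,\ \beta X-2\}$.*

*Proof.* Fix $a$, put $h=f(a)$, and define $b$ by $e^*(A)=(1-\theta)a+\theta b$. Since $L(h)\le a\le R(h)$, Lemma 4 and the definition of $e^*$ give
$$(1-\theta)a+\theta L(\kappa h)\le e^*(A)\le(1-\theta)a+\theta R(\kappa h).$$
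Thus $f(b)\le\kappa f(a)$.

The point in (4) is $a+\theta X(b-a)$. If $\theta X\le1$, convexity bounds $f$ there by $(1+\alpha X)f(a)$. If $\theta X\ge1$, Lemma 1 bounds it by $(\beta X-1)f(a)$. ∎

### The approximation ratio

**Theorem 3.** *For every instance and every $p$, some partition into at most $p$ intervals of $e^*$ costs at most $(\sqrt5-1)\,\mathrm{OPT}_p$. In particular,*
$$\rho_1=\sqrt5-1.$$

*Proof.* We apply Lemma 3 with $\varepsilon=\eta$ and the function $G$ of Lemma 5. Here $G(1)=\alpha<\eta$ and
$$U(z)=\frac{z}{\max\{\alpha,\ \beta-2z\}}.$$
It remains to check (3). Put $w=\beta-2z$ and $w'=\beta-2(1-z)$, so that $w+w'=2\eta>2\alpha$. By symmetry, assume $w>\alpha$.

*Case 1: $w'\ge\alpha$.* Then
$$U(z)+U(1-z)=\frac\beta2\Bigl(\frac1w+\frac1{w'}\Bigr)-1\ \ge\ \frac\beta\eta-1=\frac1\eta.$$

*Case 2: $w'<\alpha$.* By the AM–GM inequality and (5),
$$U(z)+U(1-z)=\frac\beta{2w}+\frac w{2\alpha}+\frac{1-\eta-\alpha}{2\alpha}\ \ge\ \frac{2\eta}\alpha+\frac{1-3\eta}{\alpha}=\frac1\eta.$$

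This proves the upper bound. Theorem 1 matches it for $p=2$. ∎

A partition into $p$ intervals is a tree with $p$ leaves on the encoded feature. So the best tree on $e^*$ is within $\sqrt5-1$ of the best tree of the same size on the original feature.

## Using several encodings

A learner can be given $d$ encoded columns and asked to choose among them. We now determine how fast the loss decays with $d$.

### Sharing an encoding between scales

The best order of the categories depends on the distance between the two centers. One encoding can serve many distances, provided that they are far apart.

**Lemma 6.** *For $0<\delta\le1/8$, there are $d=\lceil\ln(6/\delta^2)/\ln(1+\delta)\rceil$ encodings with ratio $1+5\delta$.*

*Proof.* Let $S_j=\{(1+\delta)^i:i\in\mathbb Z,\ i\equiv j\pmod d\}$. Fix $j$ and a category $A$. Call a point $m$

- *high* if $f(m+s)>(1+\delta)f(m-s)$ for some $s\in S_j$;
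- *low* if $f(m-s)>(1+\delta)f(m+s)$ for some $s\in S_j$.

Both sets are open. They are nonempty because $S_j$ is unbounded and $f$ tends to infinity in both directions.

We claim that every low point is smaller than every high point. Suppose instead that $m\le m'$, where $m$ is high at scale $s$ and $m'$ is low at scale $s'$. The function $x\mapsto f(x+s)-f(x-s)$ is nondecreasing, so $s\ne s'$. By reflection assume $s'>s$, and hence $s'\ge6s/\delta^2$.

Put $a=m-s$, $a'=m'-s'$, $b'=m'+s'$ and $P=f(a)$. The Lipschitz bound gives $\delta P<2s$. The chord of $f$ over $[a,m+s]$ rises, the chord over $[a',b']$ falls, and $b'\ge m+s$. Convexity therefore forces $a'<a$. Since $a-a'\le s'\le b'-a$,
$$P+s'\ge f(a')>(1+\delta)f(b')\ge(1+\delta)(s'-P).$$
Thus $\delta s'<3P<6s/\delta$, a contradiction.

Define $e_j(A)$ as the infimum of the high points. All low points lie strictly below it.

Now take an instance with optimal centers $a<b$. (If the centers coincide, every split is optimal.) Put $m=(a+b)/2$, and choose $j$ and $s\in S_j$ with $s\le(b-a)/2<(1+\delta)s$. Send $A$ to $a$ if $e_j(A)\le m$, and to $b$ otherwise.

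In the first case $m$ is not low. The points $m-s$ and $m+s$ are within $\delta(b-a)/2$ of $a$ and $b$, so
$$f(a)\le(1+\delta)f(b)+\tfrac32\delta(b-a)\le(1+\delta)f(b)+\tfrac32\delta\bigl(f(a)+f(b)\bigr).$$
This gives $f(a)\le(1+5\delta)f(b)$. In the second case $m$ is not high, and the argument is symmetric. Each category thus pays at most $1+5\delta$ times its cost at the better center. ∎

### A matching lower bound

We build many instances such that any two of them require opposite orders on some pair of categories.

**Lemma 7.** *Let $N\ge2$ be an integer. If $d$ encodings have ratio $1+10^{-5}/N$, then $2d\ge N\ln N$.*

*Proof.* For $x>0$, let $B_x=\{-x/2,-x/2,2x\}$, and let $\bar B_x$ be its reflection in 0. For $s>0$,
$$F_{B_x}(-s)-F_{B_x}(s)=2\bigl(\min\{2x,s\}-\min\{x,2s\}\bigr).$$
This has the sign of $s-x$ and absolute value $2\min\{s,x,|s-x|\}$. For $\bar B_x$ the sign is reversed. Each of the two categories costs at most $3s+3x$ at $\pm s$.

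Fix a power of two $W\ge N$. Let $h\le N$ be an integer power of two, possibly smaller than 1, and let $x$ be a positive integer multiple of $h$. The *gadget* $(x,h)$ consists of $W/h$ copies each of $B_x$ and $\bar B_x$.

Let $S$ be the set of integer powers of $1+1/N$ in $[1,N]$, so that $|S|\ge N\ln N$. For $s\in S$, the instance $\mathcal Y_s$ contains sufficiently heavy anchors $[-s]$ and $[s]$, together with every gadget satisfying
$$\frac{s}{16N}\le h\le s,\qquad |x-s|\ge h,\qquad \min\{x,|x-s|\}\le10h.\tag{6}$$
For each $h$ there are at most 31 values of $x$, all at most $11s$. The sum of $s/h$ over the allowed $h$ is at most $32N$. Therefore
$$\mathrm{OPT}(\mathcal Y_s)\le31\cdot2\cdot36\cdot32\,NW<10^5NW.$$

By assumption, some threshold split of some $e_j$ costs less than $\mathrm{OPT}+W$. It separates the anchors. It also keeps identical categories together, so misplacing a category of the gadget $(x,h)$ would add at least $(W/h)\cdot2h=2W$, by Lemma 2. Hence it puts every category with its preferred anchor. Label $s$ by the index $j$ and by the side of the threshold that contains $[-s]$. There are $2d$ possible labels.

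Suppose that $s<s'$ have the same label. Put $g=\min\{s,s'-s\}$, and choose a power of two $h$ with $g/8<h\le g/4$. Let $x$ be the least multiple of $h$ with $x\ge s+h$. Then
$$s+h\le x<s+2h\le s'-2h.$$
If $g=s$, then $g\ge s'/N$ and $x<10h$. If $g=s'-s$, then $g\ge s/N\ge s'/(2N)$ and $s'-x<8h$. In both cases $(x,h)$ satisfies (6) for $s$ and for $s'$.

In $\mathcal Y_s$, the category $B_x$ goes with the negative anchor and $\bar B_x$ with the positive one. In $\mathcal Y_{s'}$ their roles are exchanged. So $e_j(B_x)-e_j(\bar B_x)$ is both positive and negative, which is impossible. All labels are therefore distinct. ∎

**Theorem 4.** *For $d\ge2$,*
$$\rho_d=1+\Theta\Bigl(\frac{\log d}{d}\Bigr).$$

*Proof.* For large $d$, apply Lemma 6 with $\delta=4\ln d/d$ and Lemma 7 with $N=\lceil4d/\ln d\rceil$. For each of the finitely many remaining $d$, Lemma 7 and Theorem 3 give $1<\rho_d\le\sqrt5-1$. ∎

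## Criteria with exact encodings

We now allow labels from an arbitrary set $Y$ and predictions in an open interval $I$. Let $\ell:Y\times I\to[0,\infty)$ be convex in the prediction. Put $F_A(a)=\sum_{y\in A}\ell(y,a)$, and define costs as before, with infima in place of minima.

A category $A$ *pins* $a$ if $a$ is the unique minimizer of $F_A$. The loss is *regular* if the pinned points are dense in $I$. This holds for the usual regression losses, for Poisson deviance, and for the losses behind two-class Gini impurity and entropy.

The loss has *rank at most two* if
$$\ell(y,a)=c(y)+\langle T(y),\varphi(a)\rangle$$
for some $c:Y\to\mathbb R$, $T:Y\to\mathbb R^2$ and $\varphi:I\to\mathbb R^2$. Scalar Bregman divergences, which Bourel (2026) studies as CART criteria, have this form with $T(y)=(1,y)$. That such losses have an exact ordering is essentially the classical argument of Breiman et al. (1984) and Chou (1991). The converse is the new part.

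For a finite set $Z\subseteq Y$, consider the curve $\Gamma(a)=(\ell(y,a))_{y\in Z}$ in $\mathbb R^Z$. A *chord* is a nonzero vector $\Gamma(a)-\Gamma(b)$.

**Lemma 8.** *Suppose $d$ encodings are exact for a regular loss, and let $\mu\in\mathbb R^Z$ have positive entries. Then at most $2d$ pairwise nonparallel chords are orthogonal to $\mu$.*

*Proof.* Let $u_i=\Gamma(a_i)-\Gamma(b_i)$, for $1\le i\le m$, be such chords. For each ordered pair $i\ne j$, choose $v$ with $\langle u_i,v\rangle<0<\langle u_j,v\rangle$. Move $\mu$ slightly in the direction $v$, approximate by a rational vector, and clear denominators. The result is the multiplicity vector of a category $A_{ij}$ that prefers $a_i$ to $b_i$ and prefers $b_j$ to $a_j$. These finitely many preferences are strict, so we may move every $a_i$ and $b_i$ to a nearby pinned point.

Fix $i$, and let $P$ and $Q$ pin $a_i$ and $b_i$. Form an instance from all $A_{ij}$ and $A_{ji}$ with $j\ne i$, together with two anchors obtained by multiplying the multiplicities of $P$ and $Q$ by $M$.

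By convexity, $F_P-F_P(a_i)$ is bounded away from zero outside each neighborhood of $a_i$, and likewise for $Q$ at $b_i$. Subtract $M(F_P(a_i)+F_Q(b_i))$ from the cost of every split, and let $M\to\infty$. If the anchors are together, the result tends to infinity. Otherwise it tends to the total cost of the other categories, each evaluated at the point pinned by its anchor. For large $M$, the unique optimal split therefore puts every category with its preferred anchor.

Label $i$ by an encoding that produces this split and by the side containing the anchor for $a_i$. If $i$ and $j$ had the same label, that encoding would order $A_{ij}$ and $A_{ji}$ in both ways. Hence $m\le2d$. ∎

**Theorem 5.** *For a regular loss, the following are equivalent.*

1. *One encoding is exact.*
2. *Some finite family of encodings is exact.*
3. *The loss has rank at most two.*

*Proof.* Clearly 1 implies 2.

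*3 implies 1.* The vectors $T(y)$ lie in a closed half-plane bounded by a line through the origin. Otherwise every $v\in\mathbb R^2$ would be a nonnegative combination of them, so every function $\langle v,\varphi\rangle$ would be convex. Then $\varphi$ would be affine, and no point would be pinned.

Let $T(A)=\sum_{y\in A}T(y)$, and let $e(A)\in[0,\pi]$ be its angle within this half-plane. Set $e(A)=0$ if $T(A)=0$. For any $a,b$,
$$F_A(a)-F_A(b)=\langle T(A),\varphi(a)-\varphi(b)\rangle.$$
A linear functional changes sign at most once along a half-circle. So some threshold separates the categories preferring $a$ from those preferring $b$, and its split costs at most $\sum_A\min\{F_A(a),F_A(b)\}$. The infimum of this sum over $a,b$ is $\mathrm{OPT}$.

*2 implies 3.* Suppose 3 fails. Then the functions $\ell(\cdot,a)-\ell(\cdot,b)$ span a space of dimension at least three. Hence there are a finite $Z$ and pinned points $a_-<a_+$ such that, with $J=[a_-,a_+]$, the arc $\Gamma(J)$ lies in no two-dimensional affine plane.

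Enlarge $Z$ to contain the labels of categories $P$ and $Q$ that pin $a_-$ and $a_+$. Both $F_P$ and $F_Q$ are then nonnegative combinations of the coordinates of $\Gamma$. On $J$, the first strictly increases and the second strictly decreases. So $\Gamma$ is injective on $J$, and every chord of this arc has both a positive and a negative entry.

By convexity, $\Gamma$ is Lipschitz on $J$ and differentiable outside a countable set. At interior points of differentiability $F_P'>0$, so $\Gamma'\ne0$ and there is a tangent line.

We claim that two of these tangent lines are skew. If not, any two of them meet in projective space. Lines that meet pairwise either lie in one plane or pass through one point. There are two cases.

- They lie in one plane, or their common point is at infinity. Then $\Gamma'$ stays in a two-dimensional subspace, and integration shows that the arc is planar.
- They pass through a finite point $o$. Then $(\Gamma-o)/\|\Gamma-o\|$ has derivative zero almost everywhere, so it is constant on each interval where $\Gamma\ne o$. By injectivity there are at most two maximal such intervals. The arc lies in two lines through $o$ and is again planar.

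Both cases contradict the choice of the arc. So there are interior points $a,b$ at which $u=\Gamma(a)-\Gamma(b)$, $\Gamma'(a)$ and $\Gamma'(b)$ are linearly independent.

Since $u$ has entries of both signs, the positive vectors form a nonempty open subset of $u^\perp$. Choose one of them, $\mu$, with $\langle\mu,\Gamma'(b)\rangle\ne0$. The convex function $g=\langle\mu,\Gamma\rangle$ has $g(a)=g(b)$ and $g'(b)\ne0$, so it is invertible near $b$. For small $t$ there is thus a point $b(t)=b+kt+o(t)$ with $g(b(t))=g(a+t)$, where $k=g'(a)/g'(b)$. The chords
$$\Gamma(a+t)-\Gamma(b(t))=u+t\bigl(\Gamma'(a)-k\Gamma'(b)\bigr)+o(t)$$
are all orthogonal to $\mu$. Their directions tend to that of $u$, but differ from it for small $t\ne0$. They therefore include infinitely many pairwise nonparallel chords. By Lemma 8, statement 2 fails. ∎

For losses that depend only on the residual, the list can be written out.

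**Theorem 6.** *Let $\ell(y,a)=\psi(y-a)$, where $\psi:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at 0. A finite exact family of encodings exists if and only if*
$$\psi'(r)=Cr\qquad\text{or}\qquad\psi'(r)=C\bigl(\exp(\lambda r)-\exp(-\nu r)\bigr),$$
*where $C>0$, $\lambda,\nu\ge0$ and $\lambda+\nu>0$.*

*Proof.* The category $\{a\}$ pins $a$, so the loss is regular. It has rank at most two exactly when the span $V$ of the functions $\psi(\cdot-a)-\psi(\cdot-b)$ has dimension at most two. In each listed case, $V$ is spanned by two of the functions $1$, $r$, $\exp(\lambda r)$, $\exp(-\nu r)$.

Conversely, suppose $\dim V\le2$. A translation-invariant space of continuous functions on $\mathbb R$ of finite dimension $m$ is the solution space of a homogeneous linear differential equation of order $m$ with constant coefficients (Anselone and Korevaar 1964). This applies to $V$.

The right derivative of $\psi$ is a pointwise limit of members of $V$, so it belongs to $V$. Hence $\psi$ is smooth, and $\psi'$ is a nonzero solution that vanishes at 0. Up to a constant factor it is
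$$\exp(\lambda r)-\exp(-\nu r),\qquad r\exp(\lambda r),\qquad\text{or}\qquad\exp(\lambda r)\sin\omega r,$$
with real parameters. Requiring $\psi'$ to be nondecreasing on $\mathbb R$ leaves exactly the listed cases. ∎

The only symmetric losses on this list are multiples of $r^2$ and of $\cosh(\lambda r)-1$. Every loss on the list has an unbounded derivative. Among these residual losses, a criterion that bounds the influence of outliers therefore never admits a finite exact family of encodings.
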